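# Lower Deviation Inequalities for β-Mixing Observations: How Much Dependence Can Help in Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bernstein type inequalities for mixing sequences limit the accuracy that dependence can destroy. We study the accuracy that it can create. Suppose that a stationary sequence satisfies $\beta(\tau)\le 1/32$ at one lag $\tau$. We prove that a histogram with $L$ cells of comparable mass, $C\tau\ln^5m\le L\le m$, is no more accurate than under independence, up to a factor of order $\ln^2m$. No mixing rate is required.

Consequently, if the marginal has a bounded density on the $d$-dimensional torus, the expected uniform deviation over a Hölder ball of order $p>d/2$ is at least $m^{-1/2}\tau^{1/2-p/d}$, up to a power of $\ln m$. For the uniform marginal, a uniformly ergodic Markov chain attains this order when $p<d$ and $m\ge\tau$. A function of such a chain attains it for every $p>d/2$ when $m\ge\tau^{1+2p/d}$. A logarithmic factor is necessary: one β-mixing sequence beats independent sampling on all these balls by a power of $\ln m$. The optimal power is not determined.

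**Keywords:** Lower deviation inequality, β-mixing, Markov chains, uniform deviation, effective number of observations.

**AMS Subject Classification:** 60E15, 60G10, 68Q32.

## §1. Introduction

An average of $m$ independent observations differs from its expectation by an amount of order $m^{-1/2}$. Much of learning theory for dependent data measures how far this accuracy survives without independence. For example, Yu (1994) obtained rates for empirical processes of mixing sequences. Modha and Masry (1996) expressed such bounds through an effective number of observations. Adamczak (2008) and Merlevède et al. (2009) proved Bernstein inequalities with only logarithmic losses, for geometrically ergodic chains and geometrically mixing sequences respectively. Banerjee and Alquier (2026) gave self-normalized versions for regenerative processes.

Our starting point is Zou et al. (2014). They proved a Bernstein inequality for geometrically β-mixing sequences, with an effective number $m^{(\beta)}\le m$, and applied it to empirical risk minimization (ERM) over a Hölder ball. Bounds of this kind concern the least favourable process in a class. We ask about the most favourable one: how far above $m$ can the effective number of observations be?

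There are two reasons to ask. First, dependence is often introduced in the hope of gaining accuracy, as in the Markov sampling of Zou et al. (2013) and the self-repellent walks of Doshi et al. (2023). Second, strongly dependent points do beat $m^{-1/2}$ by a power of $m$. Examples are quasi-Monte Carlo sequences (see Niederreiter, 1992) and online thinning (see Dwivedi et al., 2019). One would like to know whether a sampler that forgets its past can do the same.

The closest results known to us concern a single real sum. Ibragimov (1975) showed that under ρ-mixing a variance that tends to infinity is $m$ times a slowly varying function. Bradley (1994) studied tightness and dissipation of strongly mixing sums. Ibragimov and Rozanov (1978) described the spectra of β-mixing Gaussian sequences. But a single sum can stay bounded even for a 1-dependent sequence, so a lower bound must use many functions together. If $\sum_k\beta(k)<\infty$, a covariance computation suffices (Remark 6). We know of no earlier bound that comes within a logarithmic power of $m^{-1/2}$ for every β-mixing sequence.

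In this paper we first prove a lower deviation inequality that uses one mixing coefficient only. We then apply it to the uniform deviation $\Delta_m$ over a Hölder ball on the $d$-dimensional torus. With $\kappa=p/d-1/2>0$, the conclusions are as follows.

1. Every stationary sequence with a bounded marginal density and $\beta(\tau)\le1/32$ satisfies $\Delta_m\ge c\,m^{-1/2}\tau^{-\kappa}(\ln m)^{-5\kappa-2}$ with probability at least $1/32$. So no β-mixing sequence with such a marginal improves the exponent $1/2$, however slowly it mixes.
2. For the uniform marginal, the order $m^{-1/2}\tau^{-\kappa}$ is attained for $m\ge\tau$ if $p<d$, and for $m\ge\tau^{2+2\kappa}$ in general.
3. One β-mixing sequence with uniform marginal and $\beta(1)\le 1/32$ satisfies $\mathsf E\Delta_m\le m^{-1/2}(\ln m)^{-\kappa+o(1)}$. So the logarithm in the lower bound cannot be removed.

Section 2 fixes the notation, and Section 3 contains the lower deviation inequality. Section 4 applies it to uniform deviations and ERM and gives the constructions.

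## §2. Preliminaries

We write $c,C$ for positive constants that may change from line to line. In Section 3 they are absolute.

### 2.1 β-Mixing Sequence

Let $Z=\{z_i\}_{i\in\mathbb Z}$ be a stationary sequence in a measurable space $\mathcal Z$, with marginal law $P$. Put $Pf=\int f\,\mathrm dP$ and $P_mf=m^{-1}\sum_{i=1}^mf(z_i)$. The total variation distance is $\|\nu_1-\nu_2\|_{\rm TV}=\sup_A|\nu_1(A)-\nu_2(A)|$.

**Definition 2.1** The coefficient $\beta(k)$ is the total variation distance between the joint law of $(z_i)_{i\le0}$ and $(z_i)_{i\ge k}$ and the product of their laws. The sequence is β-mixing if $\beta(k)\to0$.

**Assumption 2.1** The integer $\tau\ge1$ satisfies $\beta(\tau)\le1/32$.

**Remark 1** We call $\tau$ a mixing time. Every β-mixing sequence has one, and $\tau=1$ for i.i.d. sequences. The constant $1/32$ has not been optimized.

### 2.2 Uniformly Ergodic Markov Chains

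**Definition 2.2** A Markov chain with kernel $K$ and stationary law $\pi$ is uniformly ergodic if $\sup_z\|K^k(z,\cdot)-\pi\|_{\rm TV}\le\gamma\rho^k$ for all $k\ge1$, with some $\gamma<\infty$ and $\rho<1$.

The stationary chain, and any function of its state, then has $\beta(k)\le\gamma\rho^k$ (see Vidyasagar, 2003). We also use Doeblin's criterion: if all the measures $K^s(z,\cdot)$ dominate one measure of mass $c$, then the supremum above is at most $(1-c)^{\lfloor k/s\rfloor}$.

## §3. A Lower Deviation Inequality

The proof rests on three lemmas. The first replaces an additive error by a multiplicative one. We write $\mathsf E_\otimes$ for expectation under the product of two marginal laws.

**Lemma 3.1** Suppose that the law of $(X,Y)$ is within $1/32$ of the product of its marginals in total variation. There is an event $G$ with $\mathsf P(G)\ge15/16$ such that, for all measurable $F\ge0$,
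$$\mathsf E[1_GF(X,Y)]\le2\,\mathsf E_\otimes F(X,Y).$$

**Proof** Let $\mu$ and $\mu_\otimes$ be the joint and product laws. Let $A$ be the positive set in a Hahn decomposition of $\mu-2\mu_\otimes$. Then $\mu(A)\le2(\mu(A)-\mu_\otimes(A))\le1/16$. Take $G=\{(X,Y)\notin A\}$. □

The second lemma removes the few directions in which given random vectors tend to point. It is related to the isotropic position of Forster (2002).

**Lemma 3.2** Let $\nu_1,\dots,\nu_R$ be finite measures on $\{|v|\le r\}$ in a Euclidean space $E$. Let $v_0\in E$ and $\delta,\eta>0$. There is an orthogonal projection $\Pi$ with $\Pi v_0=0$ and
$$\dim\ker\Pi\le1+R\eta^{-2}\ln(1+r^2/\delta)$$
such that, with $\widehat v=\Pi v/(|\Pi v|^2+\delta)^{1/2}$,
$$\int|\langle\widehat v,w\rangle|\,\nu_j(\mathrm dv)\le\eta\,\nu_j(E)\qquad\text{for all $j$ and all }|w|\le1. \tag{3.1}$$

**Proof** We may assume that the $\nu_j$ are probability measures. Start with the projection onto $v_0^\perp$, and consider
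$$\Psi(\Pi)=\sum_j\int\ln(1+|\Pi v|^2/\delta)\,\nu_j(\mathrm dv)\in[0,R\ln(1+r^2/\delta)].$$
If (3.1) fails, it fails for some $j$ and some unit vector $w$ in the range of $\Pi$. Add $w$ to the kernel. No term of $\Psi$ increases, and the $j$th term decreases by
$$-\int\ln(1-\langle\widehat v,w\rangle^2)\,\mathrm d\nu_j\ge\int\langle\widehat v,w\rangle^2\,\mathrm d\nu_j\ge\eta^2.$$
This can happen at most $R\eta^{-2}\ln(1+r^2/\delta)$ times. □

The third lemma passes from one sample size to all smaller ones.

**Lemma 3.3** Let Assumption 2.1 hold. Let $\xi$ map $\mathcal Z$ measurably into a finite dimensional normed space, with $\|\xi\|\le2$, and put $S_t=\sum_{i=1}^t\xi(z_i)$. If $\mathsf P\{\|S_m\|>u\}\le1/32$, then
$$\mathsf P\{\|S_t\|>10(u+2\tau)\}\le1/16\qquad\text{for all }t\le m.$$

**Proof** Put $v=u+2\tau$ and $Y=\sum_{t+\tau\le i\le m}\xi(z_i)$. The event $\|S_t+Y\|>v$ has probability at most $1/32$, hence at most $1/16$ under the product law. By Fubini's theorem there is a vector $a_t$ with $\mathsf P\{\|S_t-a_t\|>v\}\le1/16$. We take $a_0=a_m=0$.

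Three events of probability at least $15/16$ intersect. So stationarity gives $\|a_{s+t}-a_s-a_t\|\le3v$ whenever $s+t\le m$. Let $A=\max_t\|a_t\|$. For $t\le m/2$ we get $\|a_t\|\le(A+3v)/2$. For $t>m/2$ we get $\|a_t\|\le\|a_{m-t}\|+3v\le(A+9v)/2$. Thus $A\le9v$. □

We can now state the main inequality.

**Theorem 3.1** There are absolute constants $c_0,C_0>0$ with the following property. Let $Z$ be stationary and satisfy Assumption 2.1. Let $\varphi_1,\dots,\varphi_L:\mathcal Z\to[0,1]$ be measurable, with disjoint *cells* $\{\varphi_l>0\}$. Suppose that for some $B\ge1$,
$$P\{\varphi_l>0\}\le B/L\quad\text{for all }l,\qquad\sum_{l=1}^LP\{\varphi_l=1\}\ge0.9. \tag{3.2}$$
If $m\ge3$ and $C_0B^2\tau\ln^5m\le L\le m$, then
$$\mathsf P\Big\{\sum_{l=1}^L|P_m\varphi_l-P\varphi_l|\ge\frac{c_0}{B\ln^2m}\sqrt{\frac Lm}\Big\}\ge\frac1{32}. \tag{3.3}$$

**Proof** Let $S_t\in\mathbb R^L$ have coordinates $t(P_t\varphi_l-P\varphi_l)$. We cut the sample repeatedly at places where its two parts are nearly orthogonal, and then apply an approximate Pythagorean identity. There are five steps.

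**Step 1: Blocks, groups and projections.** Put
$$\delta=m^{-3},\qquad\eta=\frac{c_1}{\ln m},\qquad D_0=1+3\eta^{-2}\ln m\,\ln(1+4m^5),\qquad D=\lceil200BD_0\rceil.$$
The absolute constant $c_1$ is chosen in Step 4. Since $D\le CB\ln^4m$, we can choose $C_0$ so that
$$B\tau D\ln m\le10^{-4}L. \tag{3.4}$$

Block $x\in\mathbb Z$ consists of the times $(x-1)\tau<i\le x\tau$. Let $N=\lfloor m/\tau\rfloor$. Let $T$ be uniform on the integers of $[N/2,N]$ and independent of $Z$. We work with the blocks $1,\dots,T$. The *proportion* of a random set of times in these blocks means the expectation of its cardinality divided by $T\tau$.

Divide the cells into groups whose sizes lie between $D$ and $2D$. A time $i$ in block $x$ is *crowded* if $z_i$ lies in a cell, and one of the blocks $x-1,x,x+1$ visits a different cell of the same group. If cells are assigned to groups at random, two given cells share a group with probability at most $2D/L$. We can therefore fix an assignment for which crowded times have proportion at most $6\tau D/L\le0.01$.

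Fix a group $g$. For an interval $I$ of blocks, let $V(I)\in\mathbb R^g$ be the sum of $(\varphi_l(z_i))_{l\in g}$ over the times in $I$. Let $n(I)$ be the number of visits to cells of $g$ at these times. Write $n(x)=n(\{x\})$ and $\bar n=\mathsf En(x)$. Then $\bar n\le2B\tau D/L$, and the sum of $\bar n$ over all groups is at most $\tau$.

For each $j\ge0$ with $2^j\le N$, define
$$\nu_j(\cdot)=\sum_{2^j\le a<2^{j+1}}\mathsf E\big[n([1,a])\,1\{V([1,a])\in\cdot\}\big].$$
There are at most $3\ln m$ such measures. They are supported in $\{|v|\le2m\}$, and $\nu_j$ has mass at most $2\cdot4^j\bar n$. Apply Lemma 3.2 with $v_0=(P\varphi_l)_{l\in g}$. This gives a deterministic projection $\Pi$ with $\dim\ker\Pi\le D_0$.

Call a cell $l\in g$ *lost* if $|\Pi e_l|^2<1/2$, where $e_l$ is its coordinate vector. Since $\sum_{l\in g}(1-|\Pi e_l|^2)\le D_0$, each group has at most $2D_0$ lost cells. Visits to lost cells, over all groups, thus have proportion at most $2BD_0/D\le0.01$.

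**Step 2: Regular and quiet blocks.** Apply Lemma 3.1 to the observations before block $y$ and those after it. Let $\chi_y$ be the indicator of the resulting event. Call $y$ *good* if $\chi_y=1$, and *bad* otherwise.

A block $x$ is *regular* if, in every interval $I\subset[1,T]$ containing $x$, at most a quarter of the blocks are bad. The irregular blocks are covered by intervals violating this condition, and a minimal such cover has overlap at most two. So there are at most eight times as many irregular blocks as bad ones. Times in irregular blocks have proportion at most $1/2$.

For the fixed group $g$, call $y$ *occupied* if $n(y)>0$. A regular block $x$ is *quiet* if
$$\sum_{y\in[1,T],\ |y-x|\ge2}\frac{1\{y\text{ occupied}\}}{|y-x|}\le\frac14.$$
Suppose that $x$ is regular and $|y-x|=k\ge2$. At least $k-1-k/4\ge(k-1)/2$ of the blocks $y'$ strictly between $x$ and $y$ are good. Hence Lemma 3.1 gives, for fixed $T$,
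$$\mathsf E\big[n(x)1\{x\text{ regular},\ y\text{ occupied}\}\big]\le\frac2{k-1}\sum_{y'}\mathsf E[\chi_{y'}n(x)n(y)]\le4\bar n^2.$$
By Markov's inequality and (3.4),
$$\mathsf E\big[n(x)1\{x\text{ regular but not quiet}\}\big]\le32\,\bar n^2\ln m\le0.01\,\bar n.$$
Now sum over blocks and groups. Visits whose block is regular, but not quiet for the visited group, have proportion at most $0.01$.

Call a block of $[1,T]$ *admissible* for $g$ if it is good and unoccupied. A quiet block $x$ has two properties.

(a) The blocks $x\pm2$ are admissible whenever they belong to $[1,T]$. Indeed, an interval of three blocks containing $x$ has no bad block, and an occupied block at distance two would violate quietness.

(b) An interval $I\subset[1,T]$ containing $x$ has at least $|I|/2-3$ admissible blocks. Indeed, at most $|I|/4$ of its blocks are bad and at most $|I|/4+3$ are occupied. In particular, if $I$ has an admissible block, then it has at least $|I|/8$ of them.

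**Step 3: An approximate Pythagorean identity.** Give the admissible blocks independent uniform marks. Starting with $I=[1,T]$, delete the admissible block of $I$ with the smallest mark. This splits $I$ into two possibly empty intervals $I^-$ and $I^+$. Repeat in each part until no admissible block remains, and call the final intervals *leaves*. This is a randomized search tree (see Seidel and Aragon, 1996).

A deleted block is unoccupied, so $V(I)=V(I^-)+V(I^+)$. Put
$$\omega(I)=\big|\big\langle\widehat{V(I^-)},\widehat{V(I^+)}\big\rangle\big|\in[0,1].$$
The arithmetic-geometric mean inequality gives
$$|\Pi V(I)|^2\ge(1-\omega(I))\big(|\Pi V(I^-)|^2+|\Pi V(I^+)|^2\big)-2\delta.$$
There are at most $m$ splits. By induction,
$$|\Pi V([1,T])|^2\ge\sum_{\text{leaves }J}|\Pi V(J)|^2\prod_{I\text{ ancestor of }J}(1-\omega(I))-2m^{-2}. \tag{3.5}$$

**Step 4: The errors along a branch.** Let $\Omega(x)$ be the sum of $\omega(I)$ over the split intervals $I$ containing $x$. We claim that
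$$\mathsf E\sum_{x\text{ quiet}}n(x)\Omega(x)\le CN\bar n\,\eta\ln m. \tag{3.6}$$

Condition on $Z$ and $T$. Consider an interval $I=[y-a,y+b]\subset[1,T]$ of length $s=a+b+1$. Suppose that it has $k$ admissible blocks, including $y$. Let $q\in\{0,1,2\}$ be the number of blocks of $[1,T]\setminus I$ adjacent to $I$.

For $I$ to occur and be split at $y$, these $q$ neighbours must be admissible and have smaller marks than all marks in $I$. Also, $y$ must have the smallest mark in $I$. The probability of this is at most $2k^{-1-q}$. If $I$ contains a quiet block, property (b) bounds it by $Cs^{-1-q}$.

After using this bound, we drop every condition on $Z$ except $\chi_y=1$. By Lemma 3.1,
$$\mathsf E\big[\chi_y(n(I^-)+n(I^+))\omega(I)\big]\le2\,\mathsf E_\otimes\big[(n(I^-)+n(I^+))\omega(I)\big].$$
By stationarity the right side depends only on $a$ and $b$.

For given $a,b$, at most $N$ positions of $I$ have $q=2$, and at most two have $q=1$. The case $q=0$ requires $T=s$, which has probability at most $2/N$. Since $s\le N$, the total weight of $(a,b)$ is at most
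$$C\big(Ns^{-3}+2s^{-2}+2(Ns)^{-1}\big)\le5CNs^{-3}.$$
So the left side of (3.6) is at most
$$CN\sum_{a+b<N}(a+b+1)^{-3}\,\mathsf E_\otimes\big[(n(I^-)+n(I^+))\omega(I)\big].$$

Consider the part containing $n(I^-)$. Under the product law, $\widehat{V(I^+)}$ is an independent vector of norm at most one, whose law depends only on $b$. We group the values of $a$ dyadically and use (3.1). This part of the sum is at most
$$\sum_{j:\,2^j\le N}\ \sum_{b\ge0}(2^j+b+1)^{-3}\cdot\eta\cdot2\cdot4^j\bar n\le3\bar n\,\eta\ln m.$$
The part containing $n(I^+)$ has the same bound by symmetry. This proves (3.6).

Recall that $T\ge N/2$. By Markov's inequality, we can choose $c_1$ so that visits in quiet blocks with $\Omega(x)>1/2$ have proportion at most $0.01$ over all groups.

**Step 5: Conclusion.** Call a time $i\le T\tau$, lying in block $x$, *useful* if the following hold:

- $\varphi_l(z_i)=1$ for a cell $l$ that is not lost;
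- $i$ is not crowded;
- for the group of $l$, the block $x$ is quiet and $\Omega(x)\le1/2$.

Useful times have proportion at least $1-0.1-0.5-4(0.01)=0.36$. Their number $U$ is at most $T\tau$, and $T\tau\ge m/4$. Therefore
$$\mathsf P\{U\ge m/40\}\ge\mathsf P\{U\ge T\tau/10\}\ge1/4. \tag{3.7}$$

Let $U_g$ count the useful visits to $g$, and let $S^g$ be the restriction of $S_{T\tau}$ to $g$. Suppose that a leaf $J$ contains $k\ge1$ such visits, one of them to cell $l$ in block $x$. By property (a), $J\subset\{x-1,x,x+1\}$. The visit is not crowded, so $V(J)=\lambda e_l$ with $\lambda\ge k$. The leaf therefore contributes at least $k^2/4\ge k/4$ to (3.5).

Since $\Pi v_0=0$, we have $\Pi S^g=\Pi V([1,T])$. Also $2m^{-2}\le1/8$, by (3.4) and $L\le m$. Hence
$$\|S^g\|_1\ge|\Pi S^g|\ge\sqrt{U_g/8}.$$
Put $M=2BDm/L\ge1$. Adding the coordinates of $S^g$ gives the second bound $\|S^g\|_1\ge U_g-M$. Use the first bound if $U_g\le2M$ and the second otherwise. In both cases $\|S^g\|_1\ge U_g/(4\sqrt M)$.

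Summing over groups and using (3.7), we find a deterministic $t\le m$ with
$$\mathsf P\{\|S_t\|_1\ge m/(160\sqrt M)\}\ge1/4.$$
Let $u=m/(4000\sqrt M)$. From (3.4) and $L\le m$ we get $2\tau\le u$, so that $10(u+2\tau)<m/(160\sqrt M)$. Lemma 3.3 now forces $\mathsf P\{\|S_m\|_1>u\}>1/32$. Since $D\le CB\ln^4m$, this gives (3.3). □

**Remark 2** For independent observations, the sum in (3.3) has expectation at most $\sqrt{L/m}$. So for fixed $B$, the factor $\ln^2m$ bounds everything that dependence can gain. In particular, if a class of sets shatters $L$ points and $P$ is uniform on them, the Vapnik–Chervonenkis order $\sqrt{L/m}$ cannot be improved by more than this factor in the range of Theorem 3.1.

**Remark 3** The usual blocking argument pays $\beta(\tau)$ for every cut, so one fixed coefficient allows only boundedly many cuts. Here the tree avoids the bad blocks. Their effect is paid for once, in Step 2.

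## §4. Applications to Learning Theory

Let $\mathcal Z=\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let $\mathcal H$ be the unit ball of the Hölder space $\mathcal C^p(\mathbb T^d)$. We assume that $\kappa=p/d-1/2>0$. For the bounded Lipschitz loss $\ell(f,z)=f(z)$, the expected and empirical risks are $\mathcal E(f)=Pf$ and $\mathcal E_m(f)=P_mf$. Their uniform deviation is
$$\Delta_m=\sup_{f\in\mathcal H}|\mathcal E(f)-\mathcal E_m(f)|.$$
For independent observations with a density, $\mathsf E\Delta_m$ has order $m^{-1/2}$. Constants may now depend on $p$, $d$ and the density bound $B$, but not on $m$ or $\tau$.

**Theorem 4.1** Let $Z$ be stationary and satisfy Assumption 2.1, and let $P$ have a density bounded by $B$. Then for all $m\ge3$,
$$\mathsf P\big\{\Delta_m\ge c\,m^{-1/2}\tau^{-\kappa}(\ln m)^{-5\kappa-2}\big\}\ge1/32. \tag{4.1}$$

**Proof** Fix a smooth $\varphi$ with values in $[0,1]$, supported in $(0,1)^d$ and equal to one on a set of volume at least $1-1/(10B)$. For $L=k^d$, divide the torus into $L$ equal cubes and put a rescaled copy $\varphi_l$ in each. Then (3.2) holds. For any signs $\sigma_l$, the Hölder norm of $\sum_l\sigma_l\varphi_l$ is at most $CL^{p/d}$. Therefore
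$$\Delta_m\ge cL^{-p/d}\sum_l|P_m\varphi_l-P\varphi_l|. \tag{4.2}$$
Let $L$ be the least $d$th power that is at least $C_0B^2\tau\ln^5m$. If $L\le m$, Theorem 3.1 gives (4.1).

If $L>m$, use (4.2) with the least $d$th power that is at least $2Bm$. The visited cells have total mass at most $1/2$, so the unvisited cells contribute at least $0.4$ to the sum. Thus $\Delta_m\ge cm^{-p/d}\ge cm^{-1/2}L^{-\kappa}$ for every sample, which again gives (4.1). □

**Remark 4** Theorem 3.1 also applies to $L$ intervals of equal mass. Let a stationary real sequence satisfy Assumption 2.1 and have a continuous distribution function $F$, with empirical version $F_m$. If $m\ge3$ and $C\tau\ln^5m\le m$, then with probability at least $1/32$,
$$\sup_x|F_m(x)-F(x)|\ge c\,(m\tau)^{-1/2}(\ln m)^{-9/2}.$$
So a stationary sequence with expected discrepancy $O(m^{-1/2-\varepsilon})$, $\varepsilon>0$, is never β-mixing.

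The obstruction also reaches the excess risk of ERM, even with two hypotheses and noiseless outputs.

**Theorem 4.2** Keep the assumptions of Theorem 4.1, and suppose that $m\ge3$ and $C\tau\ln^5m\le m$. Consider least squares ERM over the two constants $\{-1,1\}$, with outputs $y_i=f(z_i)$. There is an $f\in\mathcal H$, depending on $m$ and the law of $Z$, for which the excess risk is at least
$$c\,m^{-1/2}\tau^{-p/d}(\ln m)^{-5p/d-2}$$
with probability at least $1/400$.

**Proof** Take $L\le m$ as in the preceding proof. Put $f_\sigma=cL^{-p/d}\sum_l\sigma_l\varphi_l$, with $c$ so small that its Hölder norm is at most $1/4$. For independent random signs, the Paley–Zygmund inequality gives
$$\mathsf P_\sigma\Big\{\Big|\sum_l\sigma_la_l\Big|\ge\frac{\|a\|_1}{2\sqrt L}\Big\}\ge\frac3{16},\qquad a\in\mathbb R^L.$$
Combine this with (3.3), and replace $\sigma$ by $-\sigma$ if necessary. We obtain fixed signs for which
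$$\mathsf P\{P_mf_\sigma-Pf_\sigma\le-2s\}\ge\frac3{1024},\qquad s=\frac{cL^{-p/d}}{\sqrt m\,\ln^2m}\le\frac14.$$
Let $f=f_\sigma-Pf_\sigma+s\in\mathcal H$. Then $Pf=s$, while $P_mf<0$ on this event. There ERM selects $-1$, whose excess risk is $4s$. □

We turn to the constructions. For $h\in\mathbb Z^d\setminus\{0\}$ and a set $I$ of times, put $S_h(I)=\sum_{i\in I}e^{2\pi\mathrm ih\cdot z_i}$. Let $|h|$ be the maximum norm. Jackson's approximation theorem gives $\sum_{|h|\ge H}|\hat f(h)|^2\le CH^{-2p}$ for the Fourier coefficients of $f\in\mathcal H$. Applying the Cauchy–Schwarz inequality on dyadic shells, we get
$$m\,\mathsf E\Delta_m\le C\sum_{H=1,2,4,\dots}H^{-p}\Big(\sum_{0<|h|\le H}\mathsf E|S_h([1,m])|^2\Big)^{1/2}. \tag{4.3}$$
The next theorem restarts two classical quadrature rules, the Kronecker sequence and the shifted lattice (see Niederreiter, 1992).

**Theorem 4.3** For every $\tau\ge1$, there are stationary sequences with uniform marginal and $\beta(\tau)\le1/32$ that satisfy $\mathsf E\Delta_m\le Cm^{-1/2}\tau^{-\kappa}$ in the following ranges.

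(i) If $d/2<p<d$, a uniformly ergodic Markov chain on $\mathbb T^d$ does so for all $m\ge\tau$.

(ii) If $p>d/2$, a function of a uniformly ergodic Markov chain does so for all $m\ge\tau^{2+2\kappa}$.

**Proof** (i) Let $\alpha_j=2^{j/(d+1)}$ for $1\le j\le d$. Then $\operatorname{dist}(h\cdot\alpha,\mathbb Z)\ge c|h|^{-d}$. Indeed, the difference between $h\cdot\alpha$ and the nearest integer is a nonzero algebraic integer in a field of degree $d+1$, and its other $d$ conjugates are $O(|h|)$.

Put $z_{i+1}=z_i+\alpha$ with probability $e^{-4/\tau}$, and otherwise draw a fresh uniform point. This chain is uniformly ergodic, with $\beta(\tau)\le e^{-4}<1/32$. The sample consists of runs with independent uniform starting points. For $m\ge\tau$, their expected number is at most $5m/\tau$.

The numbers $h\cdot\alpha$ with $|h|\le H$ are $cH^{-d}$-separated modulo one. Summing geometric series, we find for a run $I$ of length $n$ that
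$$\sum_{0<|h|\le H}|S_h(I)|^2\le C\sum_{j\ge1}\min\{n^2,H^{2d}j^{-2}\}\le CH^d\min\{n,H^d\}.$$
Given the restart times, the sums over different runs are independent and centred. So the inner sum in (4.3) is at most $CmH^d\min\{1,H^d/\tau\}$. Summation over $H$ gives (i).

(ii) Concatenate runs whose lengths are independent and uniform on $\{T,\dots,2T\}$. A run of length $n$ consists of the points
$$x+\frac jn(1,k,\dots,k^{d-1}),\qquad0\le j<n,\quad k=\lfloor n^{1/d}\rfloor,$$
with a fresh uniform $x$. Take the stationary version of the Markov chain $(x,n,j)$.

A sum of five lengths takes each integer value in $[6T,9T]$ with probability at least $c/T$. Hence, from any state, a fresh run starts at each time in $(8T,9T]$ with probability at least $c/T$. Such a run is still current at time $9T$, so Doeblin's criterion holds with $s=9T$. Therefore $\beta(\tau)\le1/32$ for $T=\lfloor\tau/C\rfloor$. For bounded $\tau$ we use independent points instead.

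For a complete run $I$, the modulus $|S_h(I)|$ equals $n$ if $n$ divides $h\cdot(1,k,\dots,k^{d-1})$, and is zero otherwise. The vectors $h$ with this property form a lattice. It has no nonzero point with $|h|<k$, because for such a point the scalar product is nonzero and smaller than $k^d\le n$ in modulus. The lattice thus has at most $CH^d/n$ nonzero points with $|h|\le H$.

Apply the bound (4.3) to the complete runs. The inner sum is at most $CmH^d$, and it vanishes for $H<c\tau^{1/d}$. The incomplete runs at the two ends contain at most $4T$ points. Hence $\mathsf E\Delta_m\le Cm^{-1/2}\tau^{-\kappa}+C\tau/m$, which gives (ii). □

**Remark 5** Define the effective number of observations as $(\mathsf E\Delta_m)^{-2}$. For the uniform marginal, and in the ranges of Theorem 4.3, its largest value under Assumption 2.1 is $m\,\tau^{2p/d-1}$, up to a power of $\ln m$.

It remains to see whether a fixed β-mixing sequence can gain an unbounded factor. The construction below attaches to each node of a random tree a perturbation of product measure of the type used by Farlie (1960).

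**Theorem 4.4** For every $d$ there is a stationary β-mixing sequence on $\mathbb T^d$, with uniform marginal and $\beta(1)\le1/32$, such that for every $p>d/2$ and $m\ge16$,
$$\mathsf E\Delta_m\le\frac C{\sqrt m}\Big(\frac{(\ln\ln m)^6}{\ln m}\Big)^{\kappa}. \tag{4.4}$$
Moreover, $\sqrt m\,\mathsf E|P_mf-Pf|\to0$ for every $f\in L^2(\mathbb T^d)$.

**Proof** For $n\ge n_0$ put
$$\theta_n=\frac{(\ln\ln n)^2}{\ln n},\qquad H_n=\Big(\frac{\ln n}{(\ln\ln n)^6}\Big)^{1/d},\qquad F_n=\{h:0<|h|\le H_n\}.$$
For $n<n_0$ put $\theta_n=0$ and $F_n=\emptyset$. We have $|F_n|\le3^dH_n^d$, so the series
$$\iota_k=\sum_{n\ge k/2}\frac2n\,\theta_n^2|F_n|$$
converges. Choose $n_0$ so large that $H_n$ increases for $n\ge n_0$, that $\theta_n|F_n|\le0.01$, and that $3\sqrt{\iota_1/2}\le1/32$.

**Step 1: The sequence.** Let $(U_i)_{i\in\mathbb Z}$ be independent uniform marks. Call an integer interval $(a,b]$ a *cluster* if $\max\{U_a,U_b\}<U_i$ for all $a<i<b$. A given interval of length $n$ is a cluster with probability $2/(n(n+1))$. Clusters are nested or disjoint, and almost surely every finite set lies in one. A cluster $I$ of length $n\ge2$ splits at its smallest interior mark into two clusters $I^-$ and $I^+$.

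Given the marks, we define a law $Q_I$ on $(\mathbb T^d)^I$ for each cluster. It is uniform for a singleton. Put $s_h=S_h/|S_h|$, with $0/0=0$. For $|I|=n\ge2$ put
$$\mathrm dQ_I=(1+u_I)\,\mathrm dQ_{I^-}\,\mathrm dQ_{I^+},\qquad u_I=-\theta_n\sum_{h\in F_n}s_h(I^-)\overline{s_h(I^+)}.$$
The function $u_I$ is real, and $|u_I|\le0.01$.

By induction, each $Q_I$ is invariant under a common translation of all its points. So each $s_h$ has mean zero, and terms with different frequencies are orthogonal. It follows that $Q_I$ is a probability measure with marginals $Q_{I^-}$ and $Q_{I^+}$, and that
$$\int u_I\,\mathrm dQ_I=\int u_I^2\,\mathrm dQ_{I^-}\mathrm dQ_{I^+}\le\theta_n^2|F_n|. \tag{4.5}$$
These consistent laws define a process given the marks. Averaging over the marks makes it stationary, with uniform marginal.

**Step 2: Mixing.** Fix $k\ge1$ and put $b=\lfloor(k-1)/2\rfloor$. Define a second process by replacing $u_I$ with zero for every cluster that meets $\{b,b+1\}$ and is not contained in $[1,k-1]$. These clusters have length at least $k/2$, and their ancestors are of the same kind. The expected number of them of length $n$ is at most $2/n$.

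Given the marks, the relative entropy of the first process with respect to the second, on any cluster, is a sum of terms $\int\ln(1+u_I)\,\mathrm dQ_I$ over altered clusters. We use $\ln(1+u)\le u$, (4.5), and the inequalities of Pinsker and Jensen. They show that the two laws are within $\sqrt{\iota_k/2}$ in total variation on every finite interval, and hence on $\mathbb Z$.

Now also remove $u_I$ for the remaining clusters that meet $\{b,b+1\}$. They lie in $[1,k-1]$, so this does not change the law of the second process outside $[1,k-1]$. After this removal, $(z_i)_{i\le b}$ and $(z_i)_{i>b}$ are independent given the marks. Their conditional laws depend only on $(U_i)_{i<b}$ and $(U_i)_{i>b}$ respectively, so they are independent.

The joint law in Definition 2.1 is thus within $\sqrt{\iota_k/2}$ of a product measure. Hence $\beta(k)\le3\sqrt{\iota_k/2}$. This gives $\beta(1)\le1/32$ and $\beta(k)\to0$.

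**Step 3: Variances in a cluster.** Let $Q_n$ be the law of a cluster of length $n$, averaged over a uniformly random order of its interior marks. The cluster splits at a uniform position, and the orders in the two parts are independent.

Fix $h\ne0$. Let $e(n)$, $v(n)$ and $q(n)$ be the first, second and fourth moments of $|S_h|$ under $Q_n$. Put $t_n=\theta_n1\{h\in F_n\}\le0.01$. Translation invariance gives, for $n\ge2$,
$$v(n)=\frac2{n-1}\sum_{k=1}^{n-1}\big[v(k)-t_ne(k)e(n-k)\big],\qquad q(n)\le\frac{1.01}{n-1}\sum_{k=1}^{n-1}\big[2q(k)+4v(k)v(n-k)\big].$$
Put $w(1)=1$, and for $n\ge2$ put
$$w(n)=\frac2{n(n-1)}\sum_{k<n}v(k),\qquad\gamma_n=\frac{2t_n}{n(n-1)}\sum_{k<n}e(k)e(n-k)\in[0,t_nw(n)].$$
Then
$$\frac{v(n)}n=w(n)-\gamma_n,\qquad w(n+1)=w(n)-\frac{2\gamma_n}{n+1}. \tag{4.6}$$
Thus $0.99\,nw(n)\le v(n)\le nw(n)$. Also $w(n)$ is nonincreasing, while $n^{1/10}w(n)$ is nondecreasing.

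We show by induction that $q(n)\le25n^2w(n)^2$. This is clear for $n=1$. For $k<n$ we have $kw(k)\le(k/n)^{0.9}nw(n)$. The average of $(k/n)^{1.8}$ over $k<n$ is at most $0.4$, since $x^{1.8}\le0.8x^2+0.2x$. So the recursion gives $q(n)\le1.01(20+4)n^2w(n)^2$, as required.

Hölder's inequality now yields $e(n)^2\ge v(n)^3/q(n)\ge nw(n)/30$. Hence $\gamma_n\ge ct_nw(n)$, and (4.6) gives
$$v(n)\le n\exp\Big(-c\sum_{k<n}\frac{t_k}k\Big).$$
In particular $v(n)\le n$ always. If $n\ge n_0^2$ and $|h|\le H_{\sqrt n}$, then $v(n)\le n\exp(-c(\ln\ln n)^2)$.

Inserting these bounds in (4.3), we obtain for large $n$
$$n\,\mathsf E_{Q_n}\Delta_n\le C\sqrt n\,\big(e^{-c(\ln\ln n)^2}+H_{\sqrt n}^{-d\kappa}\big)\le C\sqrt n\,H_n^{-d\kappa}. \tag{4.7}$$
For $f\in L^2$, orthogonality of the frequencies and dominated convergence give
$$n\,\mathsf E_{Q_n}|P_nf-Pf|=o(\sqrt n). \tag{4.8}$$

**Step 4: The interval $[1,m]$.** Cut $(0,m]$ at the successive record minima of $U_0,\dots,U_m$, read from the left and from the right. The pieces are clusters.

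The indices $a$ and $a+n$ are consecutive records from the left with probability $1/((a+n)(a+n+1))$. This event is independent of the relative order of the marks between them. Summing over $a$ and over the two directions, we see that the expected number of pieces of length $n$ is at most $2/n$. Each has conditional law $Q_n$. By the triangle inequality,
$$m\,\mathsf E\Delta_m\le\sum_{n\le m}\frac2n\cdot n\,\mathsf E_{Q_n}\Delta_n.$$
The terms with $n\le\sqrt m$ contribute $O(m^{1/4})$. By (4.7), the others contribute at most $C\sqrt m\,H_m^{-d\kappa}$ for large $m$. This proves (4.4). The same argument with (4.8) proves the last assertion. □

**Remark 6** The gain in Theorem 4.4 requires slow mixing. Suppose that $\sum_k\beta(k)<\infty$, as under the geometric assumption of Zou et al. (2014), and that $P$ has a density bounded by $B$. For the functions $\varphi_l$ in the proof of Theorem 4.1,
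$$\sum_l\operatorname{Cov}(\varphi_l(z_0),\varphi_l(z_k))\ge-\min\{\beta(k),B/L\}.$$
Their asymptotic variances therefore add up to at least $0.9-B/L-2\sum_{k\ge1}\min\{\beta(k),B/L\}$, which is positive for large $L$. The central limit theorem for bounded stationary sequences with summable mixing coefficients (Ibragimov, 1962) then gives $\liminf_m\sqrt m\,\mathsf E\Delta_m>0$.

**Remark 7** For the uniform marginal, consider the exponents $a$ for which some β-mixing sequence has $\mathsf E\Delta_m=O(m^{-1/2}(\ln m)^{-a})$. Theorems 4.1 and 4.4 place their supremum between $\kappa$ and $5\kappa+2$. We have not determined its value.
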